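# THE VALUE OF IMAGINATION: LATENT ANALOGIES PROVABLY CLOSE THE COMPOSITIONAL GAP IN DEEP NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a network to complete vector analogies among seen attribute combinations improves its accuracy on unseen ones. The loss never observes an unseen combination, however, and the existing analysis leaves the resulting *imagination gap* as a term to be measured. We bound this gap for minimum-norm ReLU networks of any depth and width that predict $M$ binary attributes. The bound covers any image model, linear or not, that the lower layers can invert. We then determine exactly what imagination is worth. When the attributes have power-law salience, an $L$-layer network needs $M^{L\pm o(1)}$ random training combinations. Imagination on its last $t$ hidden layers lowers this to $M^{L-t\pm o(1)}$, while imagination below an unconstrained layer leaves the exponent unchanged. On orthotopic splits the separation is far larger. Standard training fails after seeing $\exp(M^{1-O(1/L)})$ combinations. With imagination on every layer, and ties broken toward small biases, $O(M^2)$ combinations give a network that is correct on all $2^M$ and whose hidden units each depend on at most one attribute.

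## 1 INTRODUCTION

A model that recognizes $M$ attributes must handle exponentially many combinations of them, and can be trained on only a few. Deep networks often fail to make this step. The most reliable remedies have been architectural, such as giving each attribute its own encoder (Madan et al., 2022; Camposampiero et al., 2025).

LATTICE (Anonymous, 2027) changes the objective instead. It asks the encoder to *imagine* the representation of one training combination from three others by completing a parallelogram. This helps shared backbones considerably and adds little to separate encoders. Its authors prove that exact imagination makes the representation additive on the training set. Transfer to unseen combinations then depends on the imagination gap, the distance between the real and the imagined representation. They show that low capacity alone cannot control this gap, and identify the missing bound as the limitation of their analysis.

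This leaves the central question open. Can a loss evaluated only on seen combinations make a deep, shared, arbitrarily wide network compose when it otherwise would not, and how much data does it save? We answer this question for networks selected by weight norm. Our contributions are the following:

- **Imagination closes the gap.** We bound the gap of the trained network at every imagined layer, for nonlinear image models. The bound is independent of width and polynomial in the number of imagined layers (Theorem 1). Without imagination, those same layers enter the exponent of the sample size (Proposition 2).
- **Each layer of imagination is worth a factor $M$.** For power-law attributes we find the exact sample exponent for every placement of the loss (Theorem 3). The last hidden layer, which LATTICE uses, is the only single layer that improves it.
- **An objective can produce the architecture.** On orthotopic splits, imagination on all layers turns a shared network into one encoder per attribute. Standard training fails there even with superpolynomially more data (Theorem 4).

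## 2 PROBLEM SETUP AND TRAINING FRAMEWORK

### 2.1 Images and Splits

There are $M\ge2$ binary attributes, and $Y=\{-1,+1\}^M$ is the set of combinations. We call $-1$ *easy* and $+1$ *hard*. A **renderer** is a map $x:Y\to\mathbb R^d$ whose images lie in a ball of radius $R$.

A renderer is **orthogonal** if $x(y)=\Gamma(\mathbf 1+y)$, where the columns of $\Gamma$ are orthogonal with squared lengths $\lambda_m\ge1$. We call $\lambda_m$ the *salience* of attribute $m$ and take $R^2=\sum_m\lambda_m$. The **power-law renderer** has $\lambda_m=M/m$, so that $R^2\le M(1+\log M)$.

We consider two kinds of training set $S\subseteq Y$. A *random sample* consists of $N\ge3$ independent uniform combinations. The *orthotopic split* $S_c$ contains all combinations with at most $c$ hard values (Camposampiero et al., 2025). Test expectations are over uniform $y\in Y$.

### 2.2 Training with Imagination

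A network has $L\ge2$ layers of arbitrary finite widths. With $\sigma$ the ReLU,
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(l<L),\qquad h_L=W_Lh_{L-1}+b_L .$$
Its weight decay cost and norm product are
$$\operatorname{cost}=\sum_l\|W_l\|_F^2,\qquad P=\prod_l\|W_l\|_F .$$

A layer is **additive on $S$** if it agrees on $S$ with an affine function of $y$. Equivalently, it completes every analogy available in $S$: if $y=\sum_ja_jy^j$ with $\sum_ja_j=1$ and all these combinations in $S$, then $h_l(y)=\sum_ja_jh_l(y^j)$.

The $2\times2$ cells of LATTICE are analogies with coefficients $(1,1,-1)$. Cells alone enforce additivity on every orthotopic split. They also do so on any sample after adding at most $M^2$ combinations per example (Lemma 5).

Let $I\subseteq\{1,\dots,L-1\}$ be the set of *imagined layers*. We study the problem
$$\text{minimize cost}\quad\text{subject to}\quad h_L(y)=y\text{ on }S,\qquad h_l\text{ additive on }S\text{ for all }l\in I. \tag{1}$$
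Standard training is $I=\emptyset$, and LATTICE places its loss at $I=\{L-1\}$. The first constraint describes the minimizers of the square loss and, up to scale, of label-smoothed cross-entropy.

Let $C^*$ be the infimum in (1). A **solution** is a feasible network with cost at most $C^*+\min(1,C^*)/L$. This includes all exact minimizers.

## 3 THEORETICAL ANALYSIS

Two mechanisms drive the results.

1. **Depth makes memorization cheap.** Carrying $M$ attributes through a layer multiplies $P^2$ by about $M$. Carrying a short hash of the training example costs far less, and the savings pay for a lookup table.
2. **Imagination prevents these savings in the upper layers.** Consecutive imagined layers act linearly on the training set, so the last ones must carry all $M$ attributes. The main technical step shows that, in a solution, they also cannot greatly amplify errors made off the training set.

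**Notation.** The **free depth** $n$ is the smallest integer such that $\{n,\dots,L-1\}\subseteq I$. Thus $n=L$ for standard training, $n=L-1$ for LATTICE, and $n=1$ when all hidden layers are imagined.

If $S$ affinely spans $\mathbb R^M$, a layer that is additive on $S$ has a unique affine extension $\Lambda h_l$, its *imagined representation*. Define
$$\operatorname{gap}_l=\frac1M\,\mathbb E\|h_l-\Lambda h_l\|^2,\qquad \operatorname{err}=\frac1M\,\mathbb E\|h_L-y\|^2=\operatorname{gap}_L .$$
The zero predictor has $\operatorname{err}=1$, and the fraction of misclassified attributes is at most $\operatorname{err}$. The letter $C$ denotes absolute constants. All proofs are in Appendix B.

### 3.1 From Seen Combinations to the Imagination Gap

**Theorem 1** (*Imagination closes the gap*). Let $S$ contain a random sample of size $N$. In each case below, with probability at least $1-3/N$, every solution satisfies the stated bound for all $n\le l\le L$.

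(a) Let $I=\{n,\dots,L-1\}$ and let the renderer be arbitrary. Suppose some $n$-layer network of cost at most $nF$, where $F\ge M$, computes $y$ from $x(y)$ on $Y$. If $N\ge Cn^2M\log^4N$, then
$$\operatorname{gap}_l\le (CL)^{n+2}\,F^{2n}R^2\,\frac{\log^4N}{N}.$$

(b) Let the renderer be orthogonal and let $I$ be any set with free depth $n$. If $N\ge Cn^2R^2\log^4N$, then
$$\operatorname{gap}_l\le (CL)^{n+2}\,M^{n-1}R^2\,\frac{\log^4N}{N}.$$

The theorem assumes no attribute-specific structure in the encoder. Since it includes the output layer, the gap is not made small merely by shrinking the representation. The next result shows that the imagination constraint is responsible for the bound.

**Proposition 2** (*Unconstrained layers enter the exponent*). Fix $2\le n\le L$ and $\varepsilon>0$, let $I=\{n,\dots,L-1\}$, and let $M\to\infty$. Take any renderer and any $S$ with $|S|\ge2$ whose images are pairwise at distance at least $\delta$. If
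$$|S|\,d^2(R/\delta)^4\le M^{n-\varepsilon},$$
then every solution has $\operatorname{err}\ge1-o(1)$.

Consider a family of renderers that a fixed number of layers can invert, with $F$, $R$, $d$ and $1/\delta$ polynomial in $M$. Standard training needs at least $M^{L-O(1)}$ combinations, however they are chosen. With imagination on the remaining layers, $M^{O(1)}$ combinations suffice, and the exponent does not depend on $L$. By Lemma 5, this separation also holds when imagination uses only $2\times2$ cells.

### 3.2 The Exact Value of an Imagined Layer

**Theorem 3** (*One factor of $M$ per layer*). Fix $L$, $\varepsilon>0$ and any set $I$, with free depth $n$. Use the power-law renderer, let $S$ be a random sample of size $N$, and let $M\to\infty$. With probability tending to one:

(a) If $N\le M^{n-\varepsilon}$, every solution has $\operatorname{err}\ge1-o(1)$.

(b) If $N\ge M^{n+\varepsilon}$, every solution has $\operatorname{err}=o(1)$.

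(c) Suppose instead that each attribute has its own $L$-layer network, a solution of the one-output version of (1). If $N\ge M^{1+\varepsilon}$, these networks together have $\operatorname{err}=o(1)$.

Table 1: Training combinations needed for the power-law renderer, up to factors $M^{o(1)}$.

| Placement of the imagination loss | Combinations needed |
|---|---|
| None | $M^{L}$ |
| Any set that omits the last hidden layer | $M^{L}$ |
| Last hidden layer (as in LATTICE) | $M^{L-1}$ |
| Last $t$ hidden layers | $M^{L-t}$ |
| All hidden layers | $M$ |
| Separate encoders, with or without imagination | at most $M$ |

For sample sizes between $M^{L-1+\varepsilon}$ and $M^{L-\varepsilon}$, one imagined layer takes the network from trivial error to vanishing error. The output is additive on $S$ in both cases, so the gain comes entirely from the constraint on the hidden representation.

### 3.3 Orthotopic Splits and Emergent Disentanglement

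A random sample omits almost all combinations but resembles the test set. An orthotopic split does not: training combinations have at most $c$ hard values, while a typical test combination has about $M/2$.

**Theorem 4** (*Imagination builds separate encoders*). Let the renderer be orthogonal and $S=S_c$.

(a) Let $c\ge2$ and let every hidden layer be imagined. Then (1) has exact minimizers whose hidden biases are all zero. In every such minimizer, each hidden unit depends on at most one attribute, every imagination gap is zero, and $h_L(y)=y$ for all $y\in Y$.

(b) Fix $4\le n\le L$ and $0<\varepsilon<1/2$, and let $I=\{n,\dots,L-1\}$. Let $M\to\infty$ with $R^2\le M^{1+o(1)}$. If
$$c\le M^{\,1-1/\lfloor n/2\rfloor-\varepsilon},$$
then every solution has $\operatorname{err}\ge1-o(1)$.

The minimizers in (a) are exactly those selected by adding any positive penalty on the hidden biases. Part (b) covers all solutions, so the same tie-breaking cannot rescue standard training.

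For $L\ge4$, imagination on all layers therefore succeeds with $1+M+\binom M2$ combinations, while standard training fails with $\exp(M^{1-O(1/L)})$. The value $c=2$ is optimal: $S_1$ is affinely independent, so imagination imposes no constraint on it. Part (b) also shows that imagination on the last hidden layer alone is insufficient here once $L\ge5$.

## 4 RELATED WORK

**Compositional generalization.** The objective and the imagination gap come from Anonymous (2027). Earlier extrapolation guarantees build compositional structure into the decoder, predictor or energy (Lachapelle et al., 2023; Dong & Ma, 2023; Mahajan et al., 2025). Uselis et al. (2026) derive linear, orthogonal representations as a requirement for generalization. Di Cecco (2026) uses a mixed-difference penalty to make a dense predictor additive. To our knowledge, no earlier result shows that an analogy constraint on hidden layers lowers the sample complexity of a deep network.

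**Minimum-norm networks.** Depth biases weight decay toward low rank (Timor et al., 2023), and Jacot (2023) shows that very deep minimizers underestimate the rank of the target. Our lower bounds quantify this effect at fixed depth. They follow the template of Parkinson et al. (2024): exhibit a cheap interpolant, then show that no cheap network is accurate. The general norm bounds of Neyshabur et al. (2015) and Golowich et al. (2018) pay a Frobenius norm for every layer. Theorem 1 removes this factor for imagined layers, and Theorem 3 shows that it cannot be removed for the others.

**Borrowed techniques.** Lemma 6 adapts the peeling argument of those norm bounds. Lemma 8 is a stability version of the Schatten-norm formula for deep linear networks (see Dai et al., 2021). Lemma 10 iterates ellipsoid covers, as in Douady & Oesterlé (1980), and Lemma 11 uses the Fourier method of Barron (1993). Whittington et al. (2023) showed that nonnegativity and small norm can force disentanglement of linear codes. In Theorem 4(a), imagination supplies the linearity. The network in Theorem 4(b) stores attributes in superposition (Elhage et al., 2022) and decodes them by iterative thresholding (Blumensath & Davies, 2009).

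## 5 CONCLUSIONS

Practicing analogies on seen combinations can provably determine how a deep network behaves on unseen ones. Three lessons follow for minimum-norm networks. First, imagination works by blocking a shortcut, in which the attributes are compressed and then recovered only for the training combinations. Second, placement matters, since the sample exponent is set by the last layer left unconstrained. Third, imagination at every layer can recover separate encoders exactly. These results suggest an experiment: extend the LATTICE loss downward from the final representation, one layer at a time.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been independently verified.

## A LIMITATIONS

The results concern binary attributes, plain ReLU networks, exact constraints and near-global minimizers. They do not cover residual connections, normalization, finite loss weights, or the multi-valued $c=1$ benchmarks on which LATTICE was tested. We do not analyze gradient descent, which can avoid low-rank global minima (Jacot, 2023).

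The exact exponent is proved for the power-law renderer, with all analogies in $S$ enforced. For general renderers the upper and lower exponents do not match. The positive result under distribution shift, Theorem 4(a), requires an orthogonal renderer.

## B THEORETICAL RESULTS AND PROOFS

### B.1 Preliminaries

We write $\|\cdot\|_2$ for the $L^2$ norm under uniform $y$, and $A^+$ for the pseudoinverse. The *slope* of an affine map is its linear part. Except in the proof of Theorem 4(a), we may translate the images so that their ball is centered at $0$, since $b_1$ absorbs the shift.

Rescaling the layers by positive factors with product one, and adjusting the biases, preserves feasibility. It can bring the cost down to $LP^{2/L}$, the lower bound given by the AM–GM inequality. Hence a solution and any feasible network with norm product $P'$ satisfy
$$P^2\le(1+1/L)^LP'^2\le eP'^2. \tag{2}$$
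In our constructions, linear quantities pass through a ReLU by adding a large bias, which the next layer removes.

We use four published facts.

- **(F1)** Let $\mathcal H$ be a class of functions bounded by $3$. Suppose its Rademacher complexity $\mathbb E_\xi\sup_h|N^{-1}\sum_i\xi_ih(y^i)|$ is at most $\rho$ on every $N$ points, where $\rho\ge N^{-1/2}$. With probability at least $1-1/N$, every $h\in\mathcal H$ that vanishes on a random sample has $\|h\|_2^2\le C\rho^2\log^3N$ (Srebro et al., 2010, Theorem 1, for the square loss).
- **(F2)** For a set family of VC dimension $v$, a random sample of size $N\ge Cv$ meets every member of measure at least $1/4$, with probability at least $1-1/N$ (Haussler & Welzl, 1987).
- **(F3)** Singular values satisfy $\prod_{i\le j}s_i(AB)\le\prod_{i\le j}s_i(A)s_i(B)$ (Horn & Johnson, 1991, Theorem 3.3.4).
- **(F4)** If $0<\delta<1$ and $r\ge C\delta^{-2}s\log M$, some $A\in\{\pm r^{-1/2}\}^{r\times M}$ has $\|A_T^\top A_T-\mathrm{Id}\|_{\rm op}\le\delta$ for all column sets $T$ of size at most $s$ (Foucart & Rauhut, 2013, Theorem 9.2).

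The following lemma is a variant of Theorem 1 of Anonymous (2027). For an interval $J\subseteq\{1,\dots,M\}$, possibly empty, let $y^J$ agree with $y$ on $J$ and be easy elsewhere.

**Lemma 5** (*Cells suffice*). Suppose $y\in S$ implies $y^J\in S$ for every interval $J$. Then a map $\varphi$ that completes every $2\times2$ cell in $S$ is additive on $S$.

*Proof.* For $i<j$, the four combinations in
$$\varphi(y^{[i,j]})=\varphi(y^{[i+1,j]})+\varphi(y^{[i,j-1]})-\varphi(y^{[i+1,j-1]})$$
form a cell or coincide in pairs, so the identity holds. Induction on $j-i$ gives $\varphi(y)=\varphi(y^\emptyset)+\sum_m\big(\varphi(y^{\{m\}})-\varphi(y^\emptyset)\big)$. □

### B.2 A Unit That Is Additive on the Sample Is Nearly Additive

We treat both parts of Theorem 1 together, using these parameters:

| | $\mu_m$ | $\bar R$ | $F$ | $G$ |
|---|---|---|---|---|
| Part (a) | $1$ | $\sqrt M R$ | as assumed | $F^n$ |
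| Part (b) | $\lambda_m$ | $R$ | $M$ | $1$ |

Put $D=\sum_m\mu_m$ and $|\beta|_*^2=D\sum_m\beta_m^2/\mu_m$ for $\beta\in\mathbb R^M$. For a matrix, sum $|\cdot|_*^2$ over the rows. Then $|\beta|_*\le\sqrt D\|\beta\|$ and $|WB|_*\le\|W\|_{\rm op}|B|_*$.

For a unit $g$ in layer $l$ with incoming weights $w$, let $P_g=\|w\|\prod_{k<l}\|W_k\|_F$. The unit is $P_g$-Lipschitz in $x$.

**Lemma 6.** Let $\kappa=C_0n^2\log^4N$ for a large absolute constant $C_0$, and let $N\ge\kappa D$. With probability at least $1-1/N$ the following holds for every unit $g$ in a layer $l\le n$ of any network, before or after its ReLU. If $g$ agrees on the sample with an affine function $\ell$ of slope $\beta$, then
$$\|g-\ell\|_2\le P_g\bar R\sqrt{\kappa/N},\qquad|\beta|_*\le2P_g\bar R .$$

*Proof.* **Step 1: complexity.** Write $\tilde g=g-g|_{x=0}$. If $P_gR\le1$, then $|\tilde g|\le1$. Fix $N$ images $x_i$. Let $Z'_l$ and $Z_l$ be the suprema of $|\sum_i\xi_i\tilde g(x_i)|$ over such units in layer $l$, before and after the ReLU respectively.

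We have $\mathbb EZ_1'\le\sqrt N$. A pre-activation $g$ formed from units $g_j$ satisfies $\sum_j|w_j|P_{g_j}\le P_g$ by Cauchy–Schwarz, so $Z'_{l+1}\le Z_l$.

A centered activation is obtained from its centered pre-activation by the 1-Lipschitz map $s\mapsto\sigma(s+b)-\sigma(b)$, and we may take $|b|\le1$. Rounding $b$ to a multiple of $1/N$ changes the sum by at most $1$. Fix the rounded $b$ and the sign of the sum. The resulting supremum has mean at most $\mathbb EZ_l'$ by the contraction principle. By bounded differences it is sub-Gaussian with variance proxy $N$. Maximizing over the $4N+2$ choices gives
$$\mathbb EZ_l\le\mathbb EZ'_l+1+\sqrt{2N\log(4N+2)} .$$

Let $\mathcal H$ consist of the functions $\tilde g-\beta\cdot y-a$ with $P_gR$, $|\beta|_*$ and $|a|$ all at most $1$. The last two terms are each bounded by $1$ and each have Rademacher complexity at most $N^{-1/2}$. Thus $\mathcal H$ has complexity at most $Cn\sqrt{\log N/N}$. By (F1), with the stated probability, every $h\in\mathcal H$ that vanishes on the sample has $\|h\|_2^2\le\kappa/(4N)$.

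**Step 2: the population slope.** Let $\ell_g$ be the $L^2$ projection of $g$ onto affine functions, with slope $\beta_g$. We claim that $|\beta_g|_*\le P_g\bar R$.

In part (a) this follows from $\|\beta_g\|\le\|\tilde g\|_2\le P_gR$. In part (b), $\beta_{g,m}$ is half the mean change of $g$ when $y_m$ goes from $-1$ to $+1$. With $v_m$ the normalized $m$-th column of $\Gamma$,
$$|\beta_{g,m}|\le\sqrt{\lambda_m}\,\|W_1v_m\|\,P_g/\|W_1\|_F .$$
For a first-layer unit, replace $W_1$ by its row $w$. If $P_g=0$ the claim is trivial. Since the $v_m$ are orthonormal, $\sum_m\beta_{g,m}^2/\lambda_m\le P_g^2$, as claimed.

**Step 3: localization.** Let $\alpha=\|\ell-\ell_g\|_2\le\|g-\ell\|_2$ and $s=P_g\bar R+\sqrt D\,\alpha$. Then $|\beta|_*\le s$, and the intercept of $\ell$ is within $s$ of $g|_{x=0}$. Hence $g-\ell\in s\mathcal H$, and
$$\|g-\ell\|_2^2\le\frac{\kappa s^2}{4N}\le\frac{\kappa P_g^2\bar R^2}{2N}+\frac{\kappa D}{2N}\|g-\ell\|_2^2 .$$
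Since $\kappa D\le N$, the first bound follows. It gives $\sqrt D\,\alpha\le P_g\bar R$, and so the second. □

### B.3 Imagined Layers Act Linearly

**Lemma 7.** Suppose that $S\supseteq S_2$, or that $S$ contains a random sample of size $N\ge CM$. In the second case the conclusions hold with probability at least $1-1/N$.

The set $S$ affinely spans $\mathbb R^M$. If layers $l-1$ and $l$ are additive on $S$, with slopes $B_{l-1}$ and $B_l$, then
$$B_l=\Theta_lW_lB_{l-1}, \tag{3}$$
where $\Theta_l$ is diagonal with entries in $[0,1]$, and $\Theta_L=\mathrm{Id}$.

*Proof.* Let $p$ and $\ell$ be affine with $\sigma(p)=\ell$ on $S$. We must show that the slope of $\ell$ is $\theta$ times that of $p$ for some $\theta\in[0,1]$. Put $\ell'=\ell-p$. On $S$ we have $\ell\ge0$, $\ell'\ge0$ and $\ell\ell'=0$. The claim is clear if either function is identically zero, so assume that neither is.

*Random samples.* A polynomial of degree at most two that is not identically zero on $Y$ is nonzero on at least a quarter of $Y$. A nonzero affine function with intercept at most zero is negative on at least a quarter of $Y$. The sets $\{\ell\ell'\ne0\}$ and $\{\ell<0\}$ are Boolean combinations of at most four halfspaces, so they form a family of VC dimension $O(M)$.

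On the event of (F2), no nonzero affine function vanishes on $S$, which gives the spanning claim. Moreover, $\ell=a+\beta\cdot y$ and $\ell'=a'+\beta'\cdot y$ have $a,a'>0$, and $\ell\ell'=0$ on all of $Y$. The degree-one coefficients of this product give $a\beta'+a'\beta=0$. Thus $\beta=\frac a{a+a'}(\beta-\beta')$, and $\beta-\beta'$ is the slope of $p$.

*The split $S_2$.* Spanning is clear. Use coordinates $u=(\mathbf 1+y)/2$, with standard basis $e_j$. One of $\ell,\ell'$ vanishes at $u=0$. Call it $q$, and call the other $q'$. The coefficients of $q$ are nonnegative, and one of them, say the $m$-th, is positive.

Then $q'$ vanishes at $e_m$ and at $e_m+e_j$ for all $j\ne m$. Hence $q'=a(1-u_m)$ with $a>0$. In turn $q$ vanishes at every $e_j$ with $j\neq m$, so it is a positive multiple of $u_m$. The slopes of $\ell$ and $\ell'$ therefore point in opposite directions, which proves the claim. □

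### B.4 Imagined Layers Do Not Amplify Errors

Let $\Psi(a,w)=a-w-w\log(a/w)\ge0$ for $a,w>0$.

**Lemma 8.** Let $T$ be a product of $t$ matrices $W_l$ and any number of contractions. Let $s_1\ge\dots\ge s_M>0$ be its nonzero singular values, and put $w_i=s_i^{2/t}$. Then
$$\sum_l\|W_l\|_F^2\ge t\sum_iw_i+\sum_l\Psi\big(\|W_l\|_{\rm op}^2,w_1\big).$$

*Proof.* For $i\le M$ let $a_{l,i}=s_i(W_l)^2$ and $d_i=\sum_l\log(a_{l,i}/w_i)$. By (F3), all $a_{l,i}$ are positive and all partial sums of the $d_i$ are nonnegative. Since the $w_i$ are nonincreasing, summation by parts gives $\sum_iw_id_i\ge0$. The claim follows from
$$\sum_{l,i}a_{l,i}=t\sum_iw_i+\sum_iw_id_i+\sum_{l,i}\Psi(a_{l,i},w_i).\qquad\square$$

**Lemma 9.** In the setting of Theorem 1, on the event of Lemma 7, every solution satisfies
$$K_l^2:=\prod_{n<k\le l}\|W_k\|^2_{\rm op}\le e^{n+3}G\qquad(n\le l\le L).$$

*Proof.* Let $t=L-n$, and assume $t\ge1$, as otherwise there is nothing to prove. By (3), $W_L\Theta_{L-1}\cdots W_{n+1}B_n=\mathrm{Id}$. So $B_n$ has rank $M$, and
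$$B_n^+=W_L\Theta_{L-1}\cdots W_{n+1}(B_nB_n^+),$$
where the last factor is an orthogonal projection. Apply Lemma 8 to $T=B_n^+$. We compare the solution with two feasible networks that keep its first $n$ layers.

**Step 1: linearize the upper layers.** Using the singular value decomposition, factor $B_n^+$ into $t$ matrices with squared singular values $w_i$. Use them as the upper layers, with all ReLUs active on $S$. This network is feasible, and its upper layers cost $t\sum_iw_i$. Near-optimality and Lemma 8 give
$$\sum_{l>n}\Psi\big(\|W_l\|_{\rm op}^2,w_1\big)\le1/L. \tag{4}$$

**Step 2: reroute the largest direction.** Let $u$ be the top left singular vector of $B_n^+$. Deleting the top singular value from the network of Step 1 saves $tw_1$. After adjusting the final bias, the output on $S$ is $(\mathrm{Id}-uu^\top)y$.

We restore the missing part with a parallel network. Some $n$-layer network computes $u\cdot y$ with squared norm product at most $G$. In part (a), compose the assumed network with $u^\top$. In part (b), use the row $u^\top\Gamma^+$ followed by single active units, which are all additive.

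Carry $u\cdot y$ through single active units and multiply by $u$ in the last layer. After rescaling, this parallel network costs at most $LG^{1/L}$. The combined network is feasible, so near-optimality and Lemma 8 give $tw_1\le LG^{1/L}+1/L$. Therefore
$$w_1\le\bar w:=\frac{L+1}{t}\,G^{1/L},\qquad\bar w\ge1,\qquad\bar w^{\,t}\le e^{n+1}G .$$

**Step 3: conclusion.** Let $z_l=\max\{0,\log(\|W_l\|_{\rm op}^2/\bar w)\}$. The function $\Psi(a,w)$ decreases in $w$ on $(0,a]$. Hence the $l$-th term of (4) is at least $\bar w(e^{z_l}-1-z_l)\ge z_l^2/2$. By Cauchy–Schwarz, $\sum_lz_l\le\sqrt2$. Thus $K_l^2\le\bar w^{\,t}e^{\sqrt2}\le e^{n+3}G$. □

### B.5 Proof of Theorem 1

Apply Lemma 6 to the given renderer, and again to the orthogonal renderer with saliences $\mu_m$. These two events and that of Lemma 7 hold together with probability at least $1-3/N$.

There is a feasible network of cost at most $LF$. In part (a), append identity layers to the assumed network. In part (b), append them to $\Gamma^+$. Every solution therefore has
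$$P_n^2:=\prod_{l\le n}\|W_l\|_F^2\le(2LF)^n .$$

Let $\Delta_l=h_l-\Lambda h_l$ and $\eta=P_n\bar R\sqrt{\kappa/N}$. The units of layer $n$ satisfy $\sum_gP_g^2=P_n^2$. Summing the squared bounds of Lemma 6 gives
$$\|\Delta_n\|_2\le\eta,\qquad|B_n|_*\le2P_n\bar R .$$

For $n<l<L$, define
$$\rho_l=\sigma(W_l\Lambda h_{l-1}+b_l)-\Lambda h_l,$$
which vanishes on $S$, and set $\rho_L=0$. A function $\sigma(\beta\cdot y+b)$ is a first-layer unit for the second renderer, and the quantity $P_g\bar R$ for that renderer equals $|\beta|_*$. Lemma 6 and (3) now give
$$\|\rho_l\|_2\le|W_lB_{l-1}|_*\sqrt{\kappa/N}\le K_l|B_n|_*\sqrt{\kappa/N}\le2K_l\eta .$$

Since $\sigma$ is 1-Lipschitz and $\Delta_L=W_L\Delta_{L-1}$ when $n<L$,
$$\|\Delta_l\|_2\le\|W_l\|_{\rm op}\|\Delta_{l-1}\|_2+\|\rho_l\|_2\qquad(n<l\le L).$$
By induction, $\|\Delta_l\|_2\le(1+2(l-n))K_l\eta\le2LK_l\eta$. Lemma 9 yields
$$\operatorname{gap}_l\le4L^2\,e^{n+3}G\,(2LF)^n\,\frac{\kappa\bar R^2}{MN}.$$
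Substituting the parameters of Section B.2 proves both parts. □

### B.6 Lower Bounds and the Exact Exponent

**Lemma 10** (*Cheap networks cannot compose*). Every network satisfies
$$\operatorname{err}\ge1-9\sqrt L\,\gamma,\qquad\text{where }\gamma=\left(\frac{P^2R^2}{M^{L+1}}\right)^{1/(2L+2)} .$$

*Proof.* If $P=0$ the output is constant and $\operatorname{err}\ge1$, so assume $P>0$.

An ellipsoid with semi-axes $s_i$ can be covered by $\exp(5\sum_is_i^2/\rho^2)$ balls of radius $\rho$. To see this, discard the axes of length at most $\rho/2$, which moves each point by at most $\rho/2$. By comparing volumes, the remaining ellipsoid has a $(\rho/2)$-net of size at most $\prod_i(6s_i/\rho)$. Finally, $\log(6s)\le5s^2$ for $s\ge1/2$.

Biases and ReLUs do not increase distances. So for any $a>0$, layer $l$ maps a ball of radius $r$ into at most $e^{5a^2}$ balls of radius $r\|W_l\|_F/a$. Take $a=\gamma\sqrt M$ and iterate. The outputs lie in at most $e^{5L\gamma^2M}$ balls of radius $PR/a^L=\gamma\sqrt M$.

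Clip the outputs and the centers to $[-1,1]^M$, and let $\bar h$ be the clipped output. The maximal inequality for Rademacher sums, applied to the centers, gives
$$\mathbb E\langle\bar h,y\rangle\le\gamma M+\sqrt{2M\cdot5L\gamma^2M}.$$
The claim follows from $\|h_L-y\|^2\ge\|\bar h-y\|^2\ge M-2\langle\bar h,y\rangle$. □

By (2) and Lemma 10, for fixed $L$ every solution has $\operatorname{err}\ge1-o(1)$ as soon as **one** feasible network has
$$P^2R^2=o(M^{L+1}). \tag{5}$$

**Lemma 11** (*Lookup networks*). Let $2\le n\le L$. Suppose an affine map with slope $Z$ sends the $N$ training images to points $z_i$ in the unit ball of $\mathbb R^r$, at pairwise distance at least $\delta_0\in(0,2]$. Then some network fits $S$ with
$$P^2\le C\,\|Z\|_F^2\,r^n\delta_0^{-4}\log^2(2N)\,N M^{L-n+1}.$$
On $S$, its layers from $n$ onward are additive and its layers below $n-1$ are affine in $x$.

*Proof.* We first build a two-layer decoder. Let $\tau=\log(2N)/\delta_0^2$ and $\mathcal K_{ij}=e^{-\tau\|z_i-z_j\|^2}$. The off-diagonal entries are at most $1/(2N)$, so $\mathcal K\succeq\mathrm{Id}/2$.

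Let $V$ be the $N\times M$ label matrix, and let $\alpha_j$ be the rows of $\mathcal K^{-1}V$. For $\omega\sim\mathcal N(0,2\tau\,\mathrm{Id}_r)$ put $q(\omega)=\sum_je^{-\mathrm i\omega\cdot z_j}\alpha_j$. Then
$$y^i=\mathbb E_\omega\operatorname{Re}\big[e^{\mathrm i\omega\cdot z_i}q(\omega)\big],\qquad\mathbb E\|q\|^2=\operatorname{tr}(V^\top\mathcal K^{-1}V)\le2NM .$$
For $|s|\le1$, the function $\psi(s)=\operatorname{Re}[e^{\mathrm i\|\omega\|s}q(\omega)]$ satisfies
$$\psi(s)=\psi(-1)+\psi'(-1)\sigma(s+1)+\int_{-1}^1\psi''(b)\,\sigma(s-b)\,db .$$
Take $s=\omega\cdot z_i/\|\omega\|$. Up to a constant vector, the labels are then a mixture of functions $v\,\sigma(w\cdot z-b)$ with $\|v\|=\|w\|=1$ and $|b|\le1$. The total mass is at most
$$\mathbb E\big[(\|\omega\|+2\|\omega\|^2)\|q\|\big]\le C\tau r\sqrt{NM}.$$
The values of these functions on the $N$ points form a compact set. By Carathéodory's theorem the mixture can be taken finite. Splitting each coefficient evenly between the two layers gives a decoder whose norm product equals the mass.

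For $n\ge3$, stack $Z$, then $n-3$ copies of $\mathrm{Id}_r$, then the decoder, then $L-n$ copies of $\mathrm{Id}_M$. For $n=2$, merge $Z$ into the first layer of the decoder. Multiplying the norms gives the bound. □

**Proof of Proposition 2.** Let $N=|S|$ and $r=\lceil\log N\rceil$. Let $A$ be an $r\times d$ standard Gaussian matrix. For a unit vector $v$, the chi-squared lower tail gives $\Pr(\|Av\|^2\le e^{-5}r)\le e^{-2r}\le N^{-2}$. Also $\|A\|_F^2\le2rd$ with probability at least $1/2$.

There are fewer than $N^2/2$ pairs of images. Hence, for some $A$, the map $Z=A/(R\|A\|_F)$ has $\|Z\|_F=1/R$ and separation $\delta_0\ge\delta/(CR\sqrt d)$. Lemma 11 gives
$$P^2R^2\le M^{o(1)}\,Nd^2(R/\delta)^4M^{L-n+1},$$
and (5) follows. □

**Proof of Theorem 3.** (a) First let $n\ge2$ and $r=\lceil(2L+1)\log_2M\rceil$. With probability at least $1-N^22^{-r}\ge1-1/M$, the first $r$ attributes distinguish the sampled combinations.

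Take $z=(y_1,\dots,y_r)/\sqrt r$. Then $\|Z\|_F^2=\sum_{m\le r}1/(r\lambda_m)\le r/M$ and $\delta_0=2/\sqrt r$. The network of Lemma 11 is additive at every layer except $n-1$, which is not in $I$. It has $P^2R^2\le NM^{L-n+1+o(1)}$, so (5) holds.

If $n=1$, let the columns of $U$ be an orthonormal basis of the span of $S$. The linear network with matrices $U^\top\Gamma^+,\mathrm{Id},\dots,\mathrm{Id},U$ is feasible and has $P^2\le N^L$. Again (5) holds.

(b) Apply Theorem 1(b) with $R^2\le M(1+\log M)$.

(c) Each attribute is computed by an additive chain of single units with norm product at most $1$. By (2), each of the $M$ solutions has $P^2\le e$. Lemma 6 with $n=L$ bounds the mean squared error of each by $e\kappa R^2/N=o(1)$. □

### B.7 Proof of Theorem 4

**Part (a).** The input is additive with slope $B_0=\Gamma$. By Lemma 7, every feasible network satisfies
$$(\Theta_LW_L)\cdots(\Theta_1W_1)\Gamma=\mathrm{Id}.$$
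Any matrices with $V_L\cdots V_1\Gamma=\mathrm{Id}$ satisfy $\Gamma^+=V_L\cdots V_1(\Gamma\Gamma^+)$. Lemma 8 therefore gives
$$\sum_l\|V_l\|_F^2\ge L\sum_m\lambda_m^{-1/L}. \tag{6}$$
One chain of units per attribute, with weights $\lambda_m^{-1/(2L)}$ and zero hidden biases, is feasible and attains this value. So the right side of (6) is $C^*$.

Now take any exact minimizer. Applying (6) to $V_l=\Theta_lW_l$ forces $\Theta_lW_l=W_l$. Thus $(W_l)$ itself minimizes the left side of (6). In particular $W_1=W_1\Gamma\Gamma^+$, and hence $W_L\cdots W_1=\Gamma^+$.

Stationarity under $(W_{l+1},W_l)\mapsto(W_{l+1}A^{-1},AW_l)$ gives $W_{l+1}^\top W_{l+1}=W_lW_l^\top$. It follows that
$$(W_l\cdots W_1)^\top(W_l\cdots W_1)=(W_1^\top W_1)^l .$$
The case $l=L$ shows that $W_1^\top W_1=\big((\Gamma^+)^\top\Gamma^+\big)^{1/L}$. Therefore
$$B_l^\top B_l=\operatorname{diag}\big(\lambda_m^{1-l/L}\big).$$

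Suppose the hidden biases vanish. Then every hidden layer is zero at the all-easy combination. At the combination whose only hard attribute is $m$, it equals twice the $m$-th column of $B_l$. The columns are thus nonnegative as well as orthogonal, so they have disjoint supports.

By induction on $l$, for every $y\in Y$ the pre-activation of hidden layer $l$ is
$$W_lB_{l-1}(\mathbf 1+y)=B_l(\mathbf 1+y)\ge0 .$$
Hence $h_l=B_l(\mathbf 1+y)$ on all of $Y$, and each unit depends on at most one attribute. The output is affine on $Y$ and equals $y$ on $S$, so it equals $y$ everywhere.

**Part (b).** Let $k=\lfloor n/2\rfloor-1\ge1$. A network that is feasible for a larger split is feasible for a smaller one, so it suffices to verify (5) for $c=\lfloor M^{k/(k+1)-\varepsilon}\rfloor$.

Let $r=\lceil M^{1-\varepsilon}\rceil$. Take $A$ from (F4) with $s=2c+1$ and $\delta=C\sqrt{c\log M/r}$. For large $M$,
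$$\delta\le1/4,\qquad(2\delta)^k\sqrt c\le1/4 .$$

Let $\psi(s)=2\sigma(s-\frac14)-2\sigma(s-\frac34)$. This function is 2-Lipschitz, equals $0$ for $s\le1/4$, and equals $1$ for $s\ge3/4$. For $y\in S_c$, put $u=(\mathbf 1+y)/2$ and $z=Au$, and iterate
$$u^0=0,\qquad u^{j+1}=\psi\big(u^j+A^\top(z-Au^j)\big).$$
With $v=u-u^j$, the argument of $\psi$ is $u+\zeta$, where $\zeta=(A^\top A-\mathrm{Id})v$.

Suppose $v$ has at most $c$ nonzero entries and $\|v\|\le\sqrt c$, as holds for $j=0$. By (F4), the restriction of $\zeta$ to any $c+1$ coordinates has norm at most $\delta\|v\|$. So at most $c$ entries of $\zeta$ exceed $1/4$ in absolute value, and all other coordinates are decoded exactly. The next error thus has at most $c$ nonzero entries and norm at most $2\delta\|v\|$.

In round $k$, every entry of $\zeta$ has absolute value at most $\delta(2\delta)^{k-1}\sqrt c\le1/4$. Hence $u^k=u$.

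The network implements this iteration as follows:

- One layer computes $z$.
- The next $n-2k-1\ge1$ layers copy $z$ using $\mathrm{Id}_r$.
- One layer holds $z$ and the $2M$ ReLUs of the first round.
- Each later round takes two layers. The first holds $(z,u^j,z-Au^j)$, and the second holds $z$ and the next $2M$ ReLUs.
- Layer $n$ computes $y$, and any remaining layers copy it.

This network is feasible. Each matrix has squared Frobenius norm at most $CM$, and at least one has squared norm $r$. Therefore
$$P^2R^2\le(CM)^{L-1}\,r\,M^{1+o(1)}=o(M^{L+1}),$$
which is (5). □
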